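# A Short Proof of the Steplength Theorems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Udrişte [10] proved four steplength theorems for the descent method

$$x_{i+1}=\exp_{x_i}(r_it_iX_i)$$

on a complete Riemannian manifold. They concern a $C^1$ function $f$ whose initial sublevel component is compact. We obtain all four from one argument, which never estimates how much $f$ decreases.

§1 states the rules and discusses earlier work. §2 shows that each new iterate is at least as good as every point of an initial arc of the search geodesic. §3 deduces the main theorem by passing to the limit. §4 gives two examples: some steps need not exist, and a side assertion of [10, Theorem 3.5] is false as printed. We prove that assertion in corrected form.

The main theorem says that, whenever the iteration is defined, it stays in the compact component and $df(x_i)(X_i/\|X_i\|)\to0$. For the two rules that assume Lipschitz or Hessian bounds, also $d(x_i,x_{i+1})\to0$. Convergence to a critical point follows under an angle condition and a condition on the critical set.

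**Mathematics Subject Classification:** 65K05, 90C30, 53C22

**Key words:** geodesic descent, steplength, relaxation, sufficient decrease, Curry–Altman rule.

## 1 Steplength rules for descent along geodesics

Throughout, $(M,g)$ is a complete finite-dimensional Riemannian manifold, $D\subset M$ is open, $f:D\to\mathbb R$ is $C^1$, and $x_1\in D$. Let $K$ be the path component of $\{x\in D\mid f(x)\le f(x_1)\}$ containing $x_1$. This is the set $D_{10}$ of [10]. **We assume that $K$ is compact.**

For the iteration

$$x_{i+1}=\exp_{x_i}(r_it_iX_i),\qquad X_i\ne0,\qquad e_i=X_i/\|X_i\|,\tag{1}$$

we want to prove the propositions

$$\lim_{i\to\infty}df(e_i)=0,\tag{2}$$

$$\lim_{i\to\infty}d(x_i,x_{i+1})=0.\tag{3}$$

The sequence is *strongly downward* if, for every $i$, we have $f(x_i)\ge f\ge f(x_{i+1})$ on the arc travelled from $x_i$ to $x_{i+1}$.

We describe a single step by arclength. It starts from $x\in K$, in a unit direction $e\in T_xM$ with $df(e)\le0$, and ends at a point $y$. Put

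$$\gamma(s)=\exp_x(se),\qquad \varphi=f\circ\gamma,\qquad p=-df(e)=-\varphi'(0).$$

Fix constants $\mu\in[0,1)$, $\epsilon\in(0,1]$ and $0<a\le b$. In the first three rules $y=\gamma(r\ell)$, where $\ell$ corresponds to $t_i\|X_i\|$ in (1).

**(A) Majoration** [10, Theorem 2.4]. Assume that

$$\|df(z)-\tau_{zw}^{-1}df(w)\|\le a\,d(z,w)\qquad(z,w\in K),$$

where $\tau_{zw}$ is parallel translation. We need this only along minimal geodesics. Take $\ell=p/a$ and $\epsilon\le r\le2-\epsilon$.

**(B) Curry–Altman rule** [10, Theorem 3.3]. Take $\epsilon\le r\le1$ and

$$\ell=\min\{s\ge0\mid\varphi'(s)=-\mu p\}.\tag{4}$$

**(C) Overrelaxation** [10, Theorem 3.4]. Assume that $f$ is $C^2$ and that

$$a\|X\|^2\le\operatorname{Hess}f(X,X)\le b\|X\|^2$$

at all points of $K$. Take $\ell$ from (4) and $\epsilon\le r\le1+(1-\epsilon)\sqrt{a/b}$.

**(D) Minimization** [10, Theorem 3.5]. Take for $y$ a minimizer of $f$ on $\gamma(\mathbb R)\cap K$. We also allow the *restricted form* of this rule, which minimizes over the largest arc of $\gamma$ around $s=0$ on which $f\le f(x)$. That arc lies in $K$. Both forms are unchanged when $e$ is replaced by $-e$, so $df(e)\le0$ is no restriction here. Under (D), $\ell$ denotes the auxiliary number (4) with $\mu=\frac12$.

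Rule (B) comes from Curry [5] and Altman [2]; see [4] for Curry's theorem in normed spaces. The analysis by forcing functions is that of Ortega and Rheinboldt [8, §14.2], and [10] gives its Riemannian version. Related results in metric spaces, under Lipschitz assumptions, appear in [7].

Our proof borrows three ideas:

1) passing to the limit at a fixed trial step, as in the classical treatment of exact minimization [11], [6];

2) obtaining a contradiction from steplengths that tend to zero, as in the treatment of Armijo's rule [3], [1, Theorem 4.3.1];

3) comparing an overrelaxed point with an underrelaxed one, as in the proof of [10, Theorem 3.4].

What we add is the observation that all four rules satisfy inequality (5) below. With it, the first idea forces the steplengths to zero, so the second applies without any estimate of the decrease.

## 2 Comparison of a step with its initial arc

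**2.1. Lemma.** *The number (4) exists if $\mu>0$, and under (C) also if $\mu=0$. Every step made from $x\in K$ by one of the rules (A)–(D) satisfies $y\in K$ and*

$$f(y)\le\varphi(s)\qquad\text{for }0\le s\le\epsilon\ell.\tag{5}$$

*Moreover, $\varphi$ decreases on $[0,\ell]$, and $a\ell\le p$ under (A) and (C).*

**Proof.** If $p=0$, then $\ell=0$ and the assertions are immediate. Let $p>0$, and consider the closed interval

$$I=\{s\ge0\mid\gamma([0,s])\subset K\}.$$

We claim that

$$\text{if $I$ has a right endpoint $T$, then $T>0$ and $\varphi(T)\ge\varphi(0)$.}\tag{6}$$

Otherwise, just beyond $T$, the geodesic would lie in $D$ with $\varphi<\varphi(0)\le f(x_1)$. It would then still be in the path component $K$.

If $\varphi'+\mu p$ has no zero in $I$, then $\varphi'<-\mu p$ on $I$, and (6) gives $I=[0,\infty)$. For $\mu>0$ this contradicts the boundedness of $f$ on $K$. Under (C) it contradicts $\varphi''\ge a$. This proves the existence statement.

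For every rule, $\varphi'<0$ on $I\cap[0,\ell)$. When $\ell$ is given by (4), this holds because $\varphi'+\mu p$ starts negative and has no zero before $\ell$. Under (A), short arcs of $\gamma$ are minimal and $\dot\gamma$ is parallel. Hence $\varphi'$ is $a$-Lipschitz locally on $I$, and so on all of $I$. This gives

$$\varphi'(s)\le-p+as=a(s-\ell)\qquad(s\in I).$$

By (6), therefore, $[0,\ell]\subset I$, and $\varphi$ decreases strictly on $[0,\ell]$. This proves $y\in K$ and (5) when $r\le1$. It also settles (D), since the arc $\gamma([0,\ell])$ takes part in the minimization.

Now consider (A) and (C) together, putting $b=a$ under (A). For $s\in I$ we have

$$\varphi'(s)\le a(s-\ell)\quad\text{if }s\le\ell,\qquad\varphi'(s)\le b(s-\ell)\quad\text{if }s\ge\ell.\tag{7}$$

Under (A) this was just shown. Under (C) it follows from $\varphi'(\ell)\le0$ and $a\le\varphi''\le b$. Taking $s=0$ gives $a\ell\le p$.

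Finally, let $r>1$. For $s\in I\cap[\ell,r\ell]$, integrating (7) gives

$$\varphi(s)-\varphi(\epsilon\ell)\le\frac{\ell^2}{2}\left[b(r-1)^2-a(1-\epsilon)^2\right]\le0.$$

Since $\varphi(\epsilon\ell)<\varphi(0)$, (6) shows that $r\ell\in I$. Thus $y\in K$ and $f(y)\le\varphi(\epsilon\ell)$, which gives (5). ∎

## 3 Sufficient decrease by passage to the limit

**3.1. Lemma.** *Fix one of the rules and its constants. Consider any steps from points $x_i\in K$, in unit directions $e_i$, to points $y_i$. If $f(x_i)-f(y_i)\to0$, then $df(e_i)\to0$.*

**Proof.** Suppose not. The unit vectors based in $K$ form a compact set. So, after passing to a subsequence, $e_i\to e\in T_xM$ with $df(e)<0$. For each sufficiently small fixed $s>0$,

$$\varphi_i(s)-f(y_i)\longrightarrow f(\exp_x(se))-f(x)<0.$$

By (5), this forces $\epsilon\ell_i<s$ for all large $i$. Hence $\ell_i\to0$.

Under (A) we get $df(e_i)=-a\ell_i\to0$, a contradiction. Under the other rules,

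$$df(\dot\gamma_i(\ell_i))=\mu\,df(e_i).$$

The geodesic flow is continuous, so $\dot\gamma_i(\ell_i)\to e$. Thus $df(e)=\mu\,df(e)$ with $\mu<1$, again a contradiction. ∎

**3.2. Theorem (Steplength theorem).** *Let $f$ be $C^1$ on $D$ and let $K$ be compact. Let the sequence (1) be generated by one of the rules (A)–(D), under the hypotheses of that rule. Then:*

*1) the sequence stays in $K$, and (2) holds;*

*2) under (A) and (C), (3) holds as well;*

*3) under (B) and the restricted form of (D), the sequence is strongly downward. Under the unrestricted form of (D), it is strongly downward if and only if each arc from $x_i$ to $x_{i+1}$ lies in $\{f\le f(x_i)\}$.*

**Proof.** 1) By Lemma 2.1 and induction, $x_i\in K$ and $f(x_{i+1})\le f(x_i)$. So $f(x_i)$ converges, and Lemma 3.1 applies with $y_i=x_{i+1}$.

2) We have $d(x_i,x_{i+1})\le r_i\ell_i\le2p_i/a\to0$.

3) Under (B), $f$ decreases along the arc. Under (D), an arc lying in $\{f\le f(x_i)\}$ takes part in the minimization, so $f\ge f(x_{i+1})$ on it. This inclusion is automatic in the restricted form, and it is necessary by the definition of strongly downward. ∎

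Theorem 3.2 contains Theorems 2.4, 3.3, 3.4 and 3.5 of [10], with their full ranges of parameters. The only exception is the unconditional "strongly downward" clause of Theorem 3.5, which Example 4.1 disproves.

**Remark (comparison of proofs).** For (B), the proof in [10] constructs a reverse modulus of continuity for $df$ and uses it to bound the step from below. It turns this into a decrease by the mean value theorem, and then treats $\mu=0$ separately. For (C), it needs two Taylor expansions, a new decrease estimate and the same case distinction. The usual cluster-point argument for Curry's rule also estimates the decrease, by bounding the slope on a neighbourhood. Lemma 3.1 uses only (5), compactness and continuity, and treats all $\mu\in[0,1)$ alike.

For (A) alone or (D) alone, the classical arguments are already short. The gain lies in (B) and (C), and in having one proof for all four rules.

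**Remark (forcing functions).** The sufficient decrease inequality of [10] is now a consequence. Fix a rule and its constants. Let $m(t)$ be the infimum of $f(x)-f(y)$ over all steps from $K$ with $p\ge t$, where $\inf\emptyset=\infty$. Put $\sigma(t)=\min\{t,m(t)\}$. Then $\sigma$ is nondecreasing, and it is positive for $t>0$ by Lemma 3.1. So $\sigma(t_i)\to0$ implies $t_i\to0$, that is, $\sigma$ is a forcing function. By construction,

$$f(x_i)-f(x_{i+1})\ge\sigma(|df(e_i)|).$$

This argument gives no explicit lower bound for $\sigma$.

Convergence to a critical point needs an assumption on the directions, because rules (A)–(C) do not move when $df(e_i)=0$. The following consequence is standard, and its last step is Ostrowski's argument [9].

**3.3. Corollary.** *In Theorem 3.2, suppose also that $|df(e_i)|\ge c\|df(x_i)\|$ for a fixed $c>0$. Then every cluster point of $\{x_i\}$ is critical. The sequence converges to a critical point in each of these cases:*

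*1) $K$ contains only one critical point;*

*2) the rule is (A), and $K$ contains finitely many critical points;*

*3) the rule is (C).*

**Proof.** By (2), $\|df(x_i)\|\to0$. So all cluster points lie in the set $Z$ of critical points in $K$, and $d(x_i,Z)\to0$ by compactness. This settles case 1).

Under (C), the points of $Z$ are nondegenerate and hence isolated, so the compact set $Z$ is finite. Thus in cases 2) and 3), $Z$ is finite and (3) holds. The point of $Z$ nearest to $x_i$ is therefore eventually constant, and $x_i$ converges to it. ∎

## 4 Two examples concerning the formulation

**4.1. Example (unrestricted minimization need not be strongly downward).** In the Euclidean plane take

$$f(u,v)=(u^2+v^2-1)^2+\frac u{10},\qquad x_1=\left(\tfrac54,0\right),\qquad X_1=(-1,0).$$

Here $f(x_1)=113/256$. The set $K$ is compact, being a path component of a compact semialgebraic set. It contains the segment from $x_1$ to $(1,0)$ and the whole unit circle.

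We have $f(-1,0)<0$, while $f(u,0)\ge0$ for $u\ge0$. Hence every minimizer $x_2$ of $f$ on the part of the $u$-axis in $K$ has $u<0$. The segment from $x_1$ to $x_2$ passes through the origin, where $f=1>f(x_1)$.

So the condition in part 3) of Theorem 3.2 cannot be dropped. The proof of [10, Theorem 3.5] takes it for granted.

**4.2. Example (a step need not exist).** On $\mathbb R\times S^1$ take the complete metric $dz^2+\cosh^2z\,d\theta^2$ and the function $f=\sinh^2z$. Start at height $z_1>0$, so that $K=\{|z|\le z_1\}$ is compact. The curve defined by

$$z'=-\tanh z,\qquad\theta'=\frac1{\cosh^2z}$$

has unit speed and satisfies the geodesic equations

$$z''=\sinh z\cosh z\,(\theta')^2,\qquad(\theta'\cosh^2z)'=0.$$

Along it, $\varphi'=-2\varphi<0$ for all time. Thus (4) has no solution for $\mu=0$, and the minimum in (D) is not attained. The return to the initial level asserted in [10, Lemma 2.3] also fails here; our proof does not use that lemma.

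For (B) with $\mu=0$, and for (D), the existence of the steps is therefore part of the hypothesis that the sequence is generated by the rule. In all other cases it follows from Lemma 2.1.
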